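# Sharp doubly exponential bounds on the number of types in regularized Bayesian best response learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukherjee and Roy establish convergence of the regularized Bayesian best response (RBBR) dynamic in potential games whose type space is compact and whose payoffs are uniformly Lipschitz in the type. We study how far one can go without regularity in the type, for a fixed number of strategies. That regularity cannot simply be omitted: we construct a strongly Lipschitz potential game with a logit trajectory that has no limit point in norm. It can be omitted if payoffs are $\kappa$-Lipschitz in total variation across all joint densities of types and strategies. Potential and negative semidefinite games of this kind, with payoffs bounded by $\kappa$, can be approximated within $\delta$ by games with boundedly many types. We prove that for small $\delta/\kappa$ the worst case requires $\exp\exp\Theta(\kappa^2/\delta^2)$ types, one exponential more than pairwise random matching. For potential games with Shannon, Tsallis or Burg regularization and noise $\epsilon$, describing the regularized equilibria within $\eta$ requires $\exp(\eta^{-\Theta(\kappa^2/\epsilon^2)})$ classes of types in the worst case, when $\eta$ and $\epsilon/\kappa$ are small. The lower bound already holds for the asymptotically stable equilibria.

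**Keywords:** Bayesian Strategies; Regularized Best Response; Bayesian Potential Games; Bayesian Negative Semidefinite Games; Weak Regularity.

**Mathematics Subject Classification:** 91A07, 91A14, 91A22, 91A26, 41A46.

## 1. Introduction

In this paper, we ask how much heterogeneity can matter for regularized Bayesian best response (RBBR) learning. Mukherjee and Roy (2021) introduced this dynamic for a population with finitely many strategies and a general space of types. Its state space is infinite dimensional, so their convergence theorems need a norm compact invariant set. They obtain one by assuming that the types form a compact set, and that payoffs and initial strategies are Lipschitz in the type. In effect, these assumptions allow the population to be sorted into finitely many classes whose members behave alike. The number of classes depends on the metric of the type space.

There are two reasons to look for a bound that does not involve this metric. A type may be a long list of attributes, or a position in a network, with no useful notion of distance. Also, a computation can use only finitely many types, and one would like to know how many are needed. We show that in the two classes of games studied by Mukherjee and Roy such a bound exists under a natural condition, and we determine its order of growth.

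The condition is the following. The strong Lipschitz assumption of Mukherjee and Roy compares population states that have the same distribution of types. We require the same inequality, together with the potential or negative semidefinite structure, also when the types are reweighted. We call such games *fully Lipschitz*. Nothing beyond bounded measurability is assumed about the dependence of payoffs on the type.

Our results are as follows. The number of strategies is fixed, $\kappa$ is the Lipschitz constant, and $\epsilon$ is the noise level.

1. A fully Lipschitz potential or negative semidefinite game with payoffs bounded by $\kappa$ is within $\delta\le\kappa$ of a game with $\exp\exp(C\kappa^2/\delta^2)$ types. For small $\delta/\kappa$, a game with a concave potential can require $\exp\exp(c\kappa^2/\delta^2)$ types (Theorems 3.1 and 3.2).
2. In a fully Lipschitz potential game, every RBBR trajectory approaches a compact connected set of regularized equilibria. Under the strong Lipschitz assumption alone, a trajectory can have no limit point in norm (Theorems 4.1 and 4.2).
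3. In a fully Lipschitz potential game with one of the three standard entropies, $\exp(\eta^{-C(1+\kappa^2/\epsilon^2)})$ classes of types describe all regularized equilibria within $\eta\le 1/2$. For each small $\epsilon/\kappa$, we construct one game whose stable equilibria require $\exp(\eta^{-c\kappa^2/\epsilon^2})$ classes for all small $\eta$ (Theorems 5.1 and 5.2). This game has a compact type space and payoffs that are uniformly Lipschitz in the type.

The two lower bounds, and the fact that they match the upper bounds, are the main contribution.

Evolution on spaces of Bayesian strategies goes back to Ely and Sandholm (2005). Zusai (2018) treats general revision protocols on joint distributions of types and strategies, and Mukherjee and Roy (2024) treat a continuum of strategies. Payoffs defined on joint distributions are familiar from large games (Mas-Colell, 1984), and negative semidefiniteness on that domain is the monotonicity condition of Lasry and Lions (2007). Our Lyapunov function modifies the one in Hofbauer and Sandholm (2007).

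The closest quantitative result that we know is the weak regularity lemma of Frieze and Kannan (1999). In our language, it gives $\exp O(\kappa^2/\delta^2)$ types for pairwise random matching. Conlon and Fox (2012) proved that bound optimal for graphs. Our first result shows that nonlinear payoffs cost exactly one more exponential. Covering numbers of gradients also govern the theory of nonlinear large deviations (Chatterjee and Dembo, 2016; Eldan, 2018), where low complexity is a hypothesis to be checked. Here it follows from the Lipschitz condition. Qualitative results in this spirit, on the weak continuity of uniformly smooth maps, are known in Banach space theory (Choi, Hájek and Lee, 2013).

Several of our tools are borrowed. Dimension-free estimates for smooth functionals of empirical measures are developed by Chassagneux, Szpruch and Tse (2022). We combine the simplest such estimate with the device of Minty (1962), the leave-one-out argument of Bousquet and Elisseeff (2002), and the energy increment of Frieze and Kannan. Our examples use smoothed maxima, which also underlie lower bounds in optimization (Guzmán and Nemirovski, 2015). Storing many stable patterns by means of exponential interactions is an idea from associative memory (Demircigil et al., 2017).

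Section 2 sets out the model. Section 3 treats approximation by finitely many types, Section 4 treats convergence, and Section 5 treats the set of regularized equilibria. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Basic notations

Let $S=\{1,\dots,n\}$, with $n\ge2$, be the set of strategies. Let $\Delta$ be the simplex over $S$ and $\Delta^\circ$ its relative interior. We write $\mathbf e_i$ for coordinate vectors, $|\cdot|_1$ and $|\cdot|_\infty$ for the usual norms, and $\mathrm{KL}$ for relative entropy. Since choices depend only on payoff differences, we also use the seminorm
$$[u]:=\max_{i,j}(u_i-u_j).$$

The type space $(\Omega,\xi)$ is a complete separable metric space with a Borel probability measure. Put $\widehat\Sigma:=L^1(\xi;\mathbb R^n)$, with norm $\|\sigma\|_1=\int|\sigma|_1\,d\xi$. For a payoff profile $g\in L^\infty(\xi;\mathbb R^n)$, put
$$\langle g,\sigma\rangle:=\int\langle g(\omega),\sigma(\omega)\rangle\,\xi(d\omega),\qquad \|g\|_\infty:=\operatorname*{ess\,sup}|g|_\infty,\qquad [g]_p:=\Big(\int[g]^p\,d\xi\Big)^{1/p}.$$

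A *partition* $\mathcal P$ is a finite measurable partition of $\Omega$, with null cells discarded. We write $P$ for the conditional expectation given $\mathcal P$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $n$ and may change from line to line.

### 2.2 Model

The set of **Bayesian strategies** and the set of **joint densities** of types and strategies are
$$\Sigma:=\{\sigma\in\widehat\Sigma:\sigma(\omega)\in\Delta\text{ a.e.}\},\qquad \overline\Sigma:=\{\mu\in\widehat\Sigma:\mu\ge0,\ \|\mu\|_1=1\}.$$
Thus $\Sigma$ consists of the members of $\overline\Sigma$ whose type marginal is $\xi$.

A **Bayesian population game** is a map $\mathcal G$ from $\Sigma$, or from a larger domain, into $L^\infty(\xi;\mathbb R^n)$. The payoff vector of type $\omega$ is $\mathcal G(\sigma,\omega):=\mathcal G(\sigma)(\omega)$.

**Definition 2.1.** Let $\mathcal D$ be one of $\Sigma$, $\overline\Sigma$, $\widehat\Sigma$. On $\mathcal D$, the game $\mathcal G$ is

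- **$\kappa$-Lipschitz** if $\|\mathcal G(\mu)-\mathcal G(\nu)\|_\infty\le\kappa\|\mu-\nu\|_1$ for all $\mu,\nu\in\mathcal D$;
- a **potential game** if $\mathcal G=\nabla\varphi$ on $\mathcal D$ for a Fréchet differentiable $\varphi:\widehat\Sigma\to\mathbb R$;
- **negative semidefinite** if $\langle\mathcal G(\mu)-\mathcal G(\nu),\mu-\nu\rangle\le0$ for all $\mu,\nu\in\mathcal D$.

A **fully $\kappa$-Lipschitz** potential game is one that has the first two properties on $\overline\Sigma$. A fully $\kappa$-Lipschitz negative semidefinite game has the first and third on $\overline\Sigma$.

Up to null sets and the choice of norms on $\mathbb R^n$, being Lipschitz on $\Sigma$ is the strong Lipschitz condition of Mukherjee and Roy (2021).

**Example 2.1 (Pairwise random matching).** Let $\mathcal G(\mu,\omega)=\int A(\omega,\omega')\mu(\omega')\,\xi(d\omega')$, where $A$ is a measurable matrix-valued function with entries bounded by $\kappa$ in absolute value. This game is $\kappa$-Lipschitz on $\widehat\Sigma$. It is a potential game if $A(\omega,\omega')=A(\omega',\omega)^{\top}$.

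### 2.3 Regularization

A **regularizer** is a lower semicontinuous function $\mathbf v:\Delta\to\mathbb R\cup\{\infty\}$ that is finite on $\Delta^\circ$ and $\gamma$-strongly convex on $\Delta$ with respect to $|\cdot|_1$, for some $\gamma>0$.

Let $\mathbf v_s(y)=\sum_iy_i\log y_i$ be the Shannon entropy. We call a regularizer **$\gamma$-entropic** if $\mathbf v-\gamma\mathbf v_s$ is convex. This implies $\gamma$-strong convexity, by Pinsker's inequality. The Shannon, Tsallis and Burg entropies are all $1$-entropic, because their summands have second derivatives $y^{-1}$, $y^{q-2}$ with $0<q<1$, and $y^{-2}$.

Given a noise level $\epsilon>0$, put
$$b(u):=\arg\max_{y\in\Delta}\{\langle u,y\rangle-\epsilon\mathbf v(y)\},\qquad \beta_\epsilon[\sigma](\omega):=b(\mathcal G(\sigma,\omega)).$$
The **RBBR dynamic** is $\dot\sigma=\beta_\epsilon[\sigma]-\sigma$. Its rest points are the **regularized Bayesian equilibria**, and they form the set $\mathrm{RBE}(\mathcal G,\epsilon)$.

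If $\mathcal G$ is Lipschitz on $\Sigma$, then so is $\beta_\epsilon$, by Lemma A.1. Picard iteration in
$$\sigma_t=e^{-t}\sigma_0+\int_0^te^{s-t}\beta_\epsilon[\sigma_s]\,ds \tag{1}$$
then gives a unique solution in $\Sigma$ from every $\sigma_0\in\Sigma$.

## 3. Approximation by finitely many types

In this section we measure the heterogeneity of a game by the number of types needed to reproduce its payoffs.

**Definition 3.1.** For $\delta>0$, let $\mathsf T(\mathcal G,\delta)$ be the least size of a partition $\mathcal P$ for which some game $\mathcal H$ satisfies
$$\mathcal H(\sigma)=P\mathcal H(P\sigma)\quad\text{and}\quad[\mathcal G(\sigma)-\mathcal H(\sigma)]_1\le\delta\qquad\text{for all }\sigma\in\Sigma.$$
If there is no such partition, put $\mathsf T(\mathcal G,\delta)=\infty$.

The first condition says that $\mathcal H$ is a game whose types are the cells of $\mathcal P$. The natural candidate is the **pooled game** $\sigma\mapsto P\mathcal G(P\sigma)$, which inherits each property in Definition 2.1.

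Our upper bounds use the following sampling estimate. For $\sigma\in\Sigma$, let $\mathbb E_\sigma$ denote expectation over a sample $X=(X_1,\dots,X_M)$ of independent points of $\Omega\times S$, each with law $\sigma^i(\omega)\,\xi(d\omega)$.

**Lemma 3.1.** *Let $\mathcal G$ be a fully $\kappa$-Lipschitz potential or negative semidefinite game, and let $M\ge1$. There is a measurable $W:\Omega\times(\Omega\times S)^M\to\mathbb R^n$, with $|W|_\infty\le\sup_{\mu\in\overline\Sigma}\|\mathcal G(\mu)\|_\infty$, such that*
$$\mathbb E_\sigma\,[W(\cdot,X)-\mathcal G(\sigma)]_2^2\le\frac{(13n\kappa)^2}{M}\qquad\text{for all }\sigma\in\Sigma.$$

**Proof:** See Appendix A.2.

**Theorem 3.1.** *Let $\mathcal G$ be a fully $\kappa$-Lipschitz potential or negative semidefinite game with $\|\mathcal G(\mu)\|_\infty\le\kappa$ on $\overline\Sigma$. For $0<\delta\le\kappa$,*
$$\mathsf T(\mathcal G,\delta)\le\exp\exp(C\kappa^2/\delta^2),$$
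*and this bound is achieved by a pooled game.*

**Proof:** See Appendix A.3.

For the games of Example 2.1, the Frieze–Kannan lemma gives the smaller bound $\exp(C\kappa^2/\delta^2)$. In general, however, both exponentials and the power $2$ are necessary. This is so even for games that belong to both classes.

**Theorem 3.2.** *Let $0<\delta\le\kappa/210$. There is a game $\mathcal G$ on a finite type space that has a smooth concave potential, is $\kappa$-Lipschitz and bounded by $\kappa$ on all of $\widehat\Sigma$, and satisfies*
$$\mathsf T(\mathcal G,\delta)\ge\exp\exp(c\kappa^2/\delta^2).$$

**Proof:** See Appendix A.4.

Outside the two classes, the Lipschitz condition gives no bound.

**Example 3.1.** Let $\Omega=\{-1,1\}^{\mathbb N}$ carry the uniform product measure, with coordinates $r_k$. Let $\sigma_k$ play strategy 1 where $r_k=1$ and strategy 2 elsewhere. Put
$$\mathcal G(\sigma,\omega):=\kappa\min\big\{1,\inf_k\|\sigma-\sigma_k\|_1\big\}\,\mathbf e_1.$$
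This game is $\kappa$-Lipschitz on $\widehat\Sigma$. For any partition, Bessel's inequality gives $P\sigma_k\to(\mathbf e_1+\mathbf e_2)/2$, and this limit is at distance $1$ from every $\sigma_l$. Hence $\mathcal G(P\sigma_k)\to\kappa\mathbf e_1$, whereas $\mathcal G(\sigma_k)=0$. An approximating game takes the same value at $\sigma_k$ and $P\sigma_k$. Therefore $\mathsf T(\mathcal G,\delta)=\infty$ for $\delta<\kappa/2$.

## 4. Convergence in Bayesian potential games

We now turn to the dynamic. A sample of bounded size carries bounded information about the state. Lemma 3.1 therefore limits the number of well-separated payoff profiles. For $\sigma,\rho\in\Sigma$, write $\mathrm{KL}(\sigma\|\rho):=\int\mathrm{KL}(\sigma(\omega)\|\rho(\omega))\,\xi(d\omega)$.

**Lemma 4.1.** *Let $\mathcal G$ be as in Lemma 3.1, and let $\rho,\sigma_1,\dots,\sigma_N\in\Sigma$. Suppose that $\mathrm{KL}(\sigma_a\|\rho)\le H$ for all $a$, and that $[\mathcal G(\sigma_a)-\mathcal G(\sigma_{a'})]_2>\delta>0$ for $a\ne a'$. Then*
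$$\log N\le C\big(1+H+H\kappa^2/\delta^2\big).$$

**Proof:** See Appendix A.5.

This supplies the compactness that Mukherjee and Roy (2021, Lemma 4.1) derive from regularity in the type.

**Theorem 4.1.** *Let $\mathcal G$ be a fully Lipschitz potential game on any type space. For every regularizer and every $\epsilon>0$, the following hold in the norm topology.*

*(i) The set $\beta_\epsilon(\Sigma)$ is relatively compact, and $\mathrm{RBE}(\mathcal G,\epsilon)$ is non-empty and compact.*

*(ii) For every $\sigma_0\in\Sigma$, the solution $(\sigma_t)_{t\ge0}$ is relatively compact. Its omega-limit set is a non-empty, compact, connected subset of $\mathrm{RBE}(\mathcal G,\epsilon)$.*

**Proof:** See Appendix A.6.

Compared with Theorem 5.1 of Mukherjee and Roy (2021), we impose the Lipschitz condition on a larger set. In return, we need no compactness of the type space and no continuity of payoffs or initial strategies in the type. The regularizer need not be steep, smooth or decomposable. We do not assert that limit points are local maximizers, since every equilibrium is the limit of a constant solution.

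The next result shows that $\overline\Sigma$ cannot be replaced by $\Sigma$.

**Theorem 4.2.** *Let $n=2$, $\mathbf v=\mathbf v_s$ and $\epsilon>0$. There are a compact type space and a game with an infinitely differentiable potential on $\widehat\Sigma$ such that:*

*(i) the game is bounded and Lipschitz on $\Sigma$, and $\mathcal G(\sigma,\cdot)$ is continuous for every $\sigma$;*

*(ii) some solution of the RBBR dynamic has an empty omega-limit set in the norm topology.*

**Proof:** See Appendix A.7.

## 5. The number of types in regularized equilibria

Theorem 3.2 concerns payoffs at all states, including states that learning never visits. By Theorem 4.1, long-run behavior in a fully Lipschitz potential game involves only equilibria. One might hope that far fewer types suffice to describe these. In this section we show that this is not so.

**Definition 5.1.** Let $E\subseteq\Sigma$ and $\eta>0$.

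- $\mathsf N(E,\eta)$ is the least number of closed balls of radius $\eta$, centered in $\Sigma$, that cover $E$.
- $\mathsf T(E,\eta)$ is the least size of a partition such that every member of $E$ is within $\eta$ of a Bayesian strategy that is constant on its cells.

**Theorem 5.1.** *Let $\mathcal G$ be a fully $\kappa$-Lipschitz potential game and let $\mathbf v$ be $\gamma$-entropic. Put $L:=\kappa/(\epsilon\gamma)$ and $E:=\mathrm{RBE}(\mathcal G,\epsilon)$. For $0<\eta\le1/2$,*
$$\mathsf N(E,\eta)\le\eta^{-C(1+L^2)},\qquad \mathsf T(E,\eta)\le\exp\big(\eta^{-C(1+L^2)}\big).$$

**Proof:** See Appendix A.8.

In particular, the equilibrium set has upper box dimension at most $C(1+L^2)$, whatever the type space. Our last theorem shows that both bounds are sharp in $\eta$ and $\kappa/\epsilon$ simultaneously.

**Theorem 5.2.** *Let $\mathbf v$ be a regularizer that is twice continuously differentiable on $\Delta^\circ$. There are $c,C>0$, depending only on $n$ and $\mathbf v$, with the following property. Whenever $\kappa\ge C\epsilon$, there are a compact type space and a potential game $\mathcal G$ such that:*

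*(i) $\mathcal G$ is $\kappa$-Lipschitz on all of $\widehat\Sigma$, and each $\mathcal G(\sigma,\cdot)$ is bounded by $C\epsilon$ and is $C\epsilon$-Lipschitz in the type;*

*(ii) the set $E$ of asymptotically stable members of $\mathrm{RBE}(\mathcal G,\epsilon)$ satisfies, for every $0<\eta\le(8n)^{-2}$,*
$$\mathsf N(E,\eta)\ge\eta^{-c\kappa^2/\epsilon^2},\qquad \mathsf T(E,\eta)\ge\exp\big(\eta^{-c\kappa^2/\epsilon^2}\big).$$

**Proof:** See Appendix A.9.

The equilibria that we construct are indexed by a tree in which each node has $\exp\Theta(\kappa^2/\epsilon^2)$ children. Each child makes behavior depend on a new, independent attribute of the agents. We arrange the potential so that only one node contributes to its second derivative at any state. For this reason the Lipschitz constant does not grow with the depth of the tree.

## A. Appendix

### A.1 Auxiliary results

We use three standard results.

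- **Efron–Stein inequality** (Boucheron, Lugosi and Massart, 2013). If $Z$ is a bounded function of independent variables $X_1,\dots,X_M$, and $Z_l$ is obtained by resampling $X_l$, then $\operatorname{Var}Z\le\frac12\sum_l\mathbb E(Z-Z_l)^2$.
- **Fano's inequality** (Cover and Thomas, 2006). If $\mathbb P_1,\dots,\mathbb P_N,\mathbb Q$ are probability measures and $E_1,\dots,E_N$ are disjoint events with $\mathbb P_a(E_a)\ge1/2$, then $\log N\le2\max_a\mathrm{KL}(\mathbb P_a\|\mathbb Q)+2\log2$.
- **Mazur's theorem.** In a Banach space, the closed convex hull of a relatively compact set is compact.

The next three lemmas are also known. We include their short proofs.

**Lemma A.1.** *Put $f_u(y):=\langle u,y\rangle-\epsilon\mathbf v(y)$. Then*
$$f_u(b(u))-f_u(y)\ge\frac{\epsilon\gamma}{2}|y-b(u)|_1^2,\qquad |b(u)-b(u')|_1\le\frac{[u-u']}{\epsilon\gamma}.$$
*If $\mathbf v$ is $\gamma$-entropic, then also $\mathrm{KL}(b(u)\|b(u'))\le[u-u']^2/(\epsilon\gamma)^2$.*

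**Proof:** Write $b=b(u)$, $b'=b(u')$ and $y_t=b+t(y-b)$, where we may assume $\mathbf v(y)<\infty$. Combining $f_u(y_t)\le f_u(b)$ with strong convexity, dividing by $t$ and letting $t\downarrow0$ gives the first inequality.

In the entropic case, $f_u+\epsilon\gamma\mathbf v_s$ is concave and
$$t^{-1}(\mathbf v_s(y_t)-\mathbf v_s(b))\to\mathbf v_s(y)-\mathbf v_s(b)-\mathrm{KL}(y\|b).$$
The same argument then gives $f_u(b)-f_u(y)\ge\epsilon\gamma\,\mathrm{KL}(y\|b)$.

The remaining claims follow by applying these lower bounds to the two brackets in
$$\big(f_u(b)-f_u(b')\big)+\big(f_{u'}(b')-f_{u'}(b)\big)=\langle u-u',b-b'\rangle\le[u-u']\,|b-b'|_1.\qquad\square$$

The following is a form of Chang's inequality; see Impagliazzo, Moore and Russell (2014).

**Lemma A.2.** *If $r_1,\dots,r_K$ are independent symmetric signs on $\Omega$, then every partition satisfies $\sum_k\|Pr_k\|_{L^2}^2\le2\log|\mathcal P|$.*

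**Proof:** Fix a cell $A$, let $a_k$ be the mean of $r_k$ on $A$, and put $s=\sum_ka_k^2$. By Jensen's inequality and independence,
$$e^{s}\le\frac1{\xi(A)}\int_\Omega e^{\sum_ka_kr_k}\,d\xi\le\frac{e^{s/2}}{\xi(A)}.$$
Thus $s\le2\log(1/\xi(A))$. Now average over the cells. $\square$

**Lemma A.3.** *For $p>0$ and $y\in\mathbb R^K$, let*
$$\operatorname{sm}(y):=\frac1p\log\Big(\frac1K\sum_{k=1}^K\cosh(py_k)\Big).$$
*This function is smooth, convex and non-negative, and*
$$|y|_\infty-\frac{\log(2K)}p\le\operatorname{sm}(y)\le|y|_\infty.$$
*With respect to $|\cdot|_\infty$, its first derivative has norm at most $1$ and its second derivative has norm at most $p$.*

**Proof:** The bounds on the values are immediate. Give the $2K$ pairs $(k,\pm)$ probabilities proportional to $e^{\pm py_k}$. The first derivative in direction $u$ is the mean of $\pm u_k$. The second derivative in directions $u,u'$ is $p$ times the covariance of $\pm u_k$ and $\pm u'_k$. $\square$

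### A.2 Proof of Lemma 3.1

Fix a partition $\mathcal P$ and $\sigma\in\Sigma$. For $x=(A,i)\in\mathcal P\times S$, put $\iota_x:=\mathbf 1_A\mathbf e_i/\xi(A)\in\overline\Sigma$. Let $x_l$ be the cell and strategy of $X_l$, and put
$$\widehat\mu:=\frac1M\sum_{l=1}^M\iota_{x_l},\qquad \mu:=P\sigma=\mathbb E_\sigma\,\iota_{x_l}.$$
Fix $x,x'\in\mathcal P\times S$. The function $\Gamma(\nu):=\langle\mathcal G(\nu),\iota_x-\iota_{x'}\rangle$ is $2\kappa$-Lipschitz on $\overline\Sigma$. We claim that for $0<t\le1$,
$$|\mathbb E_\sigma\Gamma(\widehat\mu)-\Gamma(\mu)|\le\frac{4\kappa}{Mt}+8\kappa t. \tag{2}$$

*Step 1: potential games.* The function $V_x(\nu):=\varphi((1-t)\nu+t\iota_x)$ has a $\kappa$-Lipschitz gradient on $\overline\Sigma$. Pass from $\mu$ to $\widehat\mu$ by adding the increments $(\iota_{x_l}-\mu)/M$ one at a time. All intermediate points lie in $\overline\Sigma$. Each increment has conditional mean zero and norm at most $2/M$. Taylor's formula therefore gives
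$$|\mathbb E_\sigma V_x(\widehat\mu)-V_x(\mu)|\le M\cdot\frac\kappa2\cdot\frac4{M^2}=\frac{2\kappa}M.$$
The same holds for $V_{x'}$. Moreover,
$$V_x(\nu)-V_{x'}(\nu)=t\int_0^1\Gamma\big((1-t)\nu+t(s\iota_x+(1-s)\iota_{x'})\big)\,ds,$$
which differs from $t\Gamma(\nu)$ by at most $4\kappa t^2$. Applying this at $\widehat\mu$ and at $\mu$ proves (2).

*Step 2: negative semidefinite games.* Put $\widehat\nu=(1-t)\widehat\mu+t\iota_x$ and $\nu'=(1-t)\mu+t\iota_{x'}$. Negative semidefiniteness gives
$$t\big(\Gamma(\widehat\nu)-\Gamma(\nu')\big)\le-(1-t)\langle\mathcal G(\widehat\nu)-\mathcal G(\nu'),\widehat\mu-\mu\rangle.$$
The term involving $\mathcal G(\nu')$ has mean zero. Let $\widehat\nu_l$ be obtained from $\widehat\nu$ by replacing the $l$-th sample term $\iota_{x_l}$ with $\mu$. It is independent of $X_l$ and lies within $2/M$ of $\widehat\nu$. Hence
$$\big|\mathbb E_\sigma\langle\mathcal G(\widehat\nu),\widehat\mu-\mu\rangle\big|=\Big|\frac1M\sum_l\mathbb E_\sigma\langle\mathcal G(\widehat\nu)-\mathcal G(\widehat\nu_l),\iota_{x_l}-\mu\rangle\Big|\le\frac{4\kappa}M.$$
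Each of $|\Gamma(\widehat\nu)-\Gamma(\widehat\mu)|$ and $|\Gamma(\nu')-\Gamma(\mu)|$ is at most $4\kappa t$. This bounds $\mathbb E_\sigma\Gamma(\widehat\mu)-\Gamma(\mu)$ above by the right side of (2). Exchanging $x$ and $x'$ gives the lower bound.

*Step 3: mean square error.* With $t=M^{-1/2}$, the right side of (2) equals $12\kappa/\sqrt M$. Resampling one point changes $\Gamma(\widehat\mu)$ by at most $4\kappa/M$. By the Efron–Stein inequality, its variance is at most $8\kappa^2/M$. Thus
$$\mathbb E_\sigma(\Gamma(\widehat\mu)-\Gamma(\mu))^2\le152\kappa^2/M.$$
Put $W_{\mathcal P}(\cdot,X):=P\mathcal G(\widehat\mu)$. Take $x=(A,i)$ and $x'=(A,i')$, sum over $i,i'$, and average over $A$. This gives
$$\mathbb E_\sigma\,[W_{\mathcal P}(\cdot,X)-P\mathcal G(P\sigma)]_2^2\le(13n\kappa)^2/M. \tag{3}$$

*Step 4: removing the partition.* Regard kernels $W$ as elements of the Hilbert space
$$\mathbb H:=L^2\big(\xi^{\otimes(M+1)};\mathbb R^{S^{M+1}}\big).$$
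The kernels that satisfy the uniform bound in the lemma form a weakly compact set $\mathbb K$, which contains every $W_{\mathcal P}$. The function
$$\Phi_\sigma(W):=\big(\mathbb E_\sigma[W(\cdot,X)-\mathcal G(\sigma)]_2^2\big)^{1/2}$$
is convex and norm continuous on $\mathbb H$, hence weakly lower semicontinuous. By (3),
$$\Phi_\sigma(W_{\mathcal P})\le13n\kappa/\sqrt M+[P\mathcal G(P\sigma)-\mathcal G(\sigma)]_2.$$
For finitely many given states $\sigma$, we can make the last term arbitrarily small by choosing cells on which all the functions $\sigma$ and $\mathcal G(\sigma)$ are nearly constant. Therefore the weakly closed sets
$$\{W\in\mathbb K:\Phi_\sigma(W)\le13n\kappa/\sqrt M+\tau\},\qquad\sigma\in\Sigma,\ \tau>0,$$
have the finite intersection property. Any kernel in their intersection satisfies the lemma. $\square$

### A.3 Proof of Theorem 3.1

By scaling, assume $\kappa=1$. Let $M=\lceil(52n/\delta)^2\rceil$, take $W$ from Lemma 3.1, and put $\mathcal G_W(\sigma):=\mathbb E_\sigma W(\cdot,X)$. Then $\|W\|_{\mathbb H}^2\le n^{M+1}$, and Jensen's inequality gives
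$$[\mathcal G_W(\sigma)-\mathcal G(\sigma)]_1\le\delta/4\qquad\text{for all }\sigma\in\Sigma. \tag{4}$$

We now use the energy increment of Frieze and Kannan. Let $W^{\mathcal P}$ be the conditional expectation of $W$ given the product partition $\mathcal P^{M+1}$. Start with the trivial partition, and suppose that some $\rho_0,\dots,\rho_M\in\Sigma$ satisfy
$$\big|(W-W^{\mathcal P},\rho_0\otimes\dots\otimes\rho_M)_{\mathbb H}\big|>\delta/4. \tag{5}$$
The inner product is linear in each $\rho_l$. Optimizing pointwise in one factor at a time, we may assume that each $\rho_l$ takes values in the vertices of $\Delta$. The tensor product then has norm $1$ in $\mathbb H$.

Refine $\mathcal P$ by the level sets of the $\rho_l$, obtaining $\mathcal P'$ with $|\mathcal P'|\le n^{M+1}|\mathcal P|$. In (5) we may replace $W$ by $W^{\mathcal P'}$. Hence
$$\|W^{\mathcal P'}\|_{\mathbb H}^2-\|W^{\mathcal P}\|_{\mathbb H}^2=\|W^{\mathcal P'}-W^{\mathcal P}\|_{\mathbb H}^2>\delta^2/16.$$
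After at most $16n^{M+1}/\delta^2$ refinements, we reach a partition for which (5) never holds. It satisfies
$$\log|\mathcal P|\le16\delta^{-2}n^{M+1}(M+1)\log n\le\exp(C/\delta^2).$$

Taking $\rho_1=\dots=\rho_M=\sigma$ gives
$$|\langle\mathcal G_W(\sigma)-P\mathcal G_W(P\sigma),\rho_0\rangle|\le\delta/4\qquad\text{for all }\sigma,\rho_0\in\Sigma.$$
Since $[g]_1=\sup_{\rho,\rho'\in\Sigma}\langle g,\rho-\rho'\rangle$, it follows that $[\mathcal G_W(\sigma)-P\mathcal G_W(P\sigma)]_1\le\delta/2$. The operator $P$ does not increase $[\cdot]_1$. Applying (4) at $\sigma$ and at $P\sigma$ yields $[\mathcal G(\sigma)-P\mathcal G(P\sigma)]_1\le\delta$. $\square$

### A.4 Proof of Theorem 3.2

Put $p:=(\kappa/(21\delta))^2\ge100$ and $K:=\lfloor e^{p/4}/2\rfloor$. Let $\Omega=\{-1,1\}^K$ carry the uniform measure, with coordinates $r_1,\dots,r_K$. Define
$$z(\sigma):=\int(\sigma^1-\sigma^2)\,d\xi,\qquad y_k(\sigma):=\int r_k(\sigma^1-\sigma^2)\,d\xi.$$
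With $\Psi(s):=\log(1+e^s)$ and $\operatorname{sm}$ as in Lemma A.3, let
$$\varphi(\sigma):=-\frac{\kappa}{2p}\,\Psi\big(\sqrt p\,z(\sigma)+\operatorname{sm}(y(\sigma))\big),\qquad\mathcal G:=\nabla\varphi.$$
The function $\Psi$ is convex and increasing, so $\varphi$ is concave. Since $\Psi'\le1$ and $\Psi''\le1/4$,
$$\|D\varphi\|\le\frac{\kappa}{2p}(\sqrt p+1)\le\kappa,\qquad \|D^2\varphi\|\le\frac\kappa{2p}\Big(\frac{(\sqrt p+1)^2}4+p\Big)\le\kappa.$$

Put $J(g):=\int(g^1-g^2)\,d\xi$, so that $|J(g)|\le[g]_1$. Each $r_k$ has mean zero, and therefore
$$J(\mathcal G(\sigma))=-\frac{\kappa}{\sqrt p}\,\Psi'\big(\sqrt p\,z(\sigma)+\operatorname{sm}(y(\sigma))\big).$$

Let $\mathcal P$ and $\mathcal H$ be as in Definition 3.1. Let $\sigma_k$ play strategy 1 where $r_k=1$ and strategy 2 elsewhere. Then $z(\sigma_k)=z(P\sigma_k)=0$. Also $y(\sigma_k)=\mathbf e_k$, so $\operatorname{sm}(y(\sigma_k))\ge3/4$.

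Suppose that $\|Pr_k\|_{L^2}\le1/4$ for some $k$. Then $\operatorname{sm}(y(P\sigma_k))\le|y(P\sigma_k)|_\infty\le1/4$. Since $\mathcal H(\sigma_k)=\mathcal H(P\sigma_k)$, we obtain
$$2\delta\ge\big|J(\mathcal G(\sigma_k))-J(\mathcal G(P\sigma_k))\big|\ge\frac{\kappa}{\sqrt p}\big(\Psi'(3/4)-\Psi'(1/4)\big)>\frac{\kappa}{10\sqrt p}=2.1\,\delta.$$
This is impossible. Hence $\|Pr_k\|_{L^2}>1/4$ for every $k$, and Lemma A.2 gives $\log|\mathcal P|\ge K/32\ge e^{p/8}$. $\square$

### A.5 Proof of Lemma 4.1

Take $W$ from Lemma 3.1 with $M=\lceil8(13n\kappa/\delta)^2\rceil$. The events
$$E_a:=\{[W(\cdot,X)-\mathcal G(\sigma_a)]_2\le\delta/2\}$$
are disjoint. By Markov's inequality, $E_a$ has probability at least $1/2$ when $X$ is sampled from $\sigma_a$. The relative entropy between the laws of $X$ under $\sigma_a$ and under $\rho$ is $M\,\mathrm{KL}(\sigma_a\|\rho)\le MH$. Fano's inequality gives $\log N\le2MH+2\log2$. $\square$

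### A.6 Proof of Theorem 4.1

Apply Lemma 4.1 with $\rho\equiv(1/n,\dots,1/n)$ and $H=\log n$. It shows that $\mathcal G(\Sigma)$ is totally bounded for $[\cdot]_2$. By Lemma A.1, $\beta_\epsilon(\Sigma)$ is relatively compact. The set $\mathrm{RBE}(\mathcal G,\epsilon)$ is closed and contained in $\beta_\epsilon(\Sigma)$, so it is compact. Its non-emptiness will follow from (ii).

Fix a solution, and put
$$b_t:=\beta_\epsilon[\sigma_t],\qquad a(t):=\epsilon\int\mathbf v(b_t)\,d\xi.$$
The function $u\mapsto\epsilon\mathbf v(b(u))=\langle u,b(u)\rangle-\max_yf_u(y)$ is Lipschitz on bounded sets. Hence $a$ is bounded and continuous.

Let $\lambda_t$ be the probability measure on $[0,t]$ with an atom of mass $e^{-t}$ at $0$ and density $e^{s-t}$. Define
$$\rho_t:=\int b_s\,\lambda_t(ds),\qquad \bar a(t):=\int a(s)\,\lambda_t(ds).$$
Then $\bar a'=a-\bar a$, and (1) gives $\|\sigma_t-\rho_t\|_1\le2e^{-t}$. By Mazur's theorem, $(\rho_t)$ stays in a compact set. The solution is therefore relatively compact. Its omega-limit set is a decreasing intersection of non-empty compact connected sets, so it is non-empty, compact and connected.

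Apply the first inequality of Lemma A.1 with $u=\mathcal G(\sigma_t,\omega)$ and $y=b_s(\omega)$. Integrate with respect to $\xi(d\omega)\lambda_t(ds)$ and use Jensen's inequality. The result is
$$\langle\mathcal G(\sigma_t),b_t-\rho_t\rangle-a(t)+\bar a(t)\ge\frac{\epsilon\gamma}2\|b_t-\rho_t\|_1^2.$$
It follows that
$$\frac d{dt}\big(\varphi(\sigma_t)-\bar a(t)\big)\ge\frac{\epsilon\gamma}2\|b_t-\rho_t\|_1^2-2e^{-t}\sup_{\sigma\in\Sigma}\|\mathcal G(\sigma)\|_\infty.$$
The function being differentiated is bounded. Hence $\|b_t-\rho_t\|_1$ is square integrable on $[0,\infty)$, and so is $\|b_t-\sigma_t\|_1$. The latter is Lipschitz in $t$, so it tends to zero. By continuity of $\beta_\epsilon$, every omega-limit point is an equilibrium. $\square$

### A.7 Proof of Theorem 4.2

Let $\Omega=\{-1,1\}^{\mathbb Z}\times\{-1,1\}^{\mathbb Z}$ carry the product topology and the uniform product measure, with coordinates $r_k,\tilde r_k$. We construct a smooth $F:L^1(\xi)\to\mathbb R$ and put $\varphi(\sigma):=\epsilon F(\sigma^1-\sigma^2)$. In the variable $m=\sigma^1-\sigma^2$, the set $\Sigma$ becomes $\{|m|\le1\}$ and the dynamic becomes
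$$\dot m=\tanh(\nabla F(m))-m. \tag{6}$$

*Step 1: the curve.* Let $\theta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and zero outside $(-2,2)$. Put
$$z(s):=a\sum_{k\in\mathbb Z}\theta(s-k)\big(r_k+(s-k)\tilde r_k\big),$$
where $a>0$ is so small that $\|z(s)\|_\infty+\|z'(s)\|_\infty\le1/2$ for all $s$. Define
$$g(s):=\operatorname{artanh}\Big(z(s)+\frac{z'(s)}{1+s^2}\Big),\qquad f(s):=\int_0^s\langle g(u),z'(u)\rangle\,du.$$
The curves $z$ and $g$ are smooth in $L^\infty$, and they and their derivatives of each order are bounded. If $I'=\operatorname{artanh}$, then
$$f'(s)=\frac d{ds}\int I(z(s))\,d\xi+O\big((1+s^2)^{-1}\big).$$
Thus $f$ is bounded, as are its derivatives. The function
$$A(s,m):=f(s)+\langle g(s),m-z(s)\rangle$$
satisfies $A=f(s)$, $\partial_sA=0$ and $\nabla_mA=g(s)$ at $m=z(s)$.

*Step 2: the potential.* Put $y_k(m):=\langle r_k,m\rangle/a$ and $\tilde y_k(m):=\langle\tilde r_k,m\rangle/a$. Where $y_k>0$, put $s_k:=k+\tilde y_k/y_k$.

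Choose a smooth $\zeta$ that vanishes on $(-\infty,1/2]$ and has $\zeta(1)=1$. Choose a smooth $\pi$ supported in $(-1,1)$ with $\sum_k\pi(s-k)=1$ for all $s$. Define
$$\chi_k:=\zeta(y_k)\,\pi(s_k-k),\qquad\chi:=\sum_k\chi_k,\qquad F(m):=(2-\chi(m))\sum_k\chi_k(m)A(s_k(m),m),$$
where the $k$-th terms are zero when $y_k\le1/2$.

For $m\in L^1$, we have $y_k(m)\to0$ as $|k|\to\infty$, by Bessel's inequality and the density of $L^2$. All the $y_k$ are $a^{-1}$-Lipschitz. Hence the sums are locally finite and $F$ is smooth. Each gradient $\nabla F(m)$ depends on finitely many coordinates, so it is continuous on $\Omega$.

If $|m|\le1$, Bessel's inequality shows that at most $4/a^2$ indices satisfy $y_k(m)\ge1/2$. All other terms vanish near $m$. For the remaining indices, $1/2\le y_k\le1/a$ and $|\tilde y_k|\le1/a$. The corresponding terms and their first two derivatives are therefore bounded uniformly in $k$ and $m$. Thus $DF$ and $D^2F$ are bounded on the convex set $\{|m|\le1\}$. This proves (i).

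*Step 3: the trajectory.* At $m=z(s)$ we have $y_k=\theta(s-k)$, and $s_k=s$ whenever $y_k>0$. Hence $\chi_k=\pi(s-k)$ and $\chi=1$. By Step 1,
$$\nabla F(z(s))=-f(s)\nabla\chi+\sum_k\big(f(s)\nabla\chi_k+\chi_k\,g(s)\big)=g(s).$$
Define $s(t)$ by $s+s^3/3=t$. Then $\dot s=(1+s^2)^{-1}$, so $m_t:=z(s(t))$ solves (6).

If $|s-s'|\ge3$ and $k$ is an integer nearest to $s$, then $y_k(z(s))=1$ and $y_k(z(s'))=0$. Hence $\|z(s)-z(s')\|_1\ge a$. Since $s(t)\to\infty$, no sequence $m_{t_j}$ with $t_j\to\infty$ is Cauchy. This proves (ii). $\square$

### A.8 Proof of Theorem 5.1

On $E$, put $d(\sigma,\rho):=[\mathcal G(\sigma)-\mathcal G(\rho)]_2/(\epsilon\gamma)$. Members of $E$ are fixed points of $\beta_\epsilon$, so Lemma A.1 gives
$$\|\sigma-\rho\|_1\le d(\sigma,\rho),\qquad\mathrm{KL}(\sigma\|\rho)\le d(\sigma,\rho)^2. \tag{7}$$

Apply Lemma 4.1 with the uniform strategy as $\rho$, with $H=\log n$, and with $\delta=\epsilon\gamma$. A maximal separated set shows that $E$ is covered by $e^{C(1+L^2)}$ closed $d$-balls of radius $1$ centered in $E$.

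Next consider a $d$-ball of radius $r\le1$ centered at $\rho\in E$. By (7), Lemma 4.1 applies to its points with $H=r^2$ and $\delta=\epsilon\gamma r/2$. Here $H\kappa^2/\delta^2=4L^2$, which does not depend on $r$. The ball is therefore covered by $e^{C(1+L^2)}$ balls of radius $r/2$ centered in $E$. Iterating $\lceil\log_2(1/\eta)\rceil$ times and using (7) proves the bound on $\mathsf N$.

For the second bound, take a smallest $\eta/2$-cover of $E$. Divide $\Delta$ into at most $(4n/\eta)^n$ Borel sets of $|\cdot|_1$-diameter at most $\eta/2$. Classify each type according to which of these sets contains the value of each center. Every center is then within $\eta/2$ of a Bayesian strategy that is constant on the classes. Hence
$$\log\mathsf T(E,\eta)\le\mathsf N(E,\eta/2)\,n\log(4n/\eta)\le\eta^{-C(1+L^2)}.\qquad\square$$

### A.9 Proof of Theorem 5.2

In this proof, constants depend only on $n$ and $\mathbf v$. Let $\Lambda\ge2$ be an integer, to be chosen in Step 3. Put $p:=\Lambda^2$ and $K:=2^p$, so that $\log(2K)\le p$. We use the function $\operatorname{sm}$ of Lemma A.3 with these parameters.

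*Step 1: types and intended equilibria.* Consider the finite words over $\{1,\dots,K\}$. Write $|w|$ for the length of $w$, write $u\preceq w$ if $u$ is a prefix of $w$, and let $w^-$ be $w$ without its last letter.

A type $\omega$ assigns a sign $r_w(\omega)$ to every non-empty word, and $\xi$ is the uniform product measure. The distance between two distinct types is $4^{-j}$, where $j$ is the least length of a word at which they differ. There are finitely many words of each length, so $\Omega$ is compact.

For each word $w$, including the empty word $\varnothing$, put
$$m_w:=\sum_{\varnothing\ne u\preceq w}4^{-|u|}r_u,\qquad \sigma_w:=\frac1n\big((1,\dots,1)+m_w(\mathbf e_1-\mathbf e_2)\big),\qquad g_w:=\nabla\mathbf v(\sigma_w).$$
Here $\nabla\mathbf v$ is the gradient along the simplex, applied pointwise. Since $|m_w|\le1/3$, all values of $\sigma_w$ lie in a fixed compact segment of $\Delta^\circ$. The first order condition gives $b(\epsilon g_w(\omega))=\sigma_w(\omega)$.

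For $|w|=j\ge1$, define affine functions on $\widehat\Sigma$ by
$$y_w(\sigma):=4^j\,\frac n2\int r_w(\sigma^1-\sigma^2)\,d\xi,\qquad \ell_w(\sigma):=\langle g_w-g_{w^-},\sigma-\sigma_w\rangle.$$
Then $\|Dy_w\|\le4^jn/2$ and $\|D\ell_w\|\le C4^{-j}$. For non-empty $u$, independence of the signs gives
$$y_u(\sigma_w)=\mathbf 1\{u\preceq w\},\qquad \ell_u(\sigma_w)=0\ \text{ if }u\preceq w. \tag{8}$$
For the second identity, note that $g_u-g_{u^-}$ depends only on the signs of prefixes of $u$, whereas $\sigma_w-\sigma_u$ is a linear combination of other signs.

*Step 2: nested cutoffs.* Put $Y_w:=(y_{w1},\dots,y_{wK})$ and $R_\varnothing:=0$. For a word $wk$ of length $j$, define
$$Q_{wk}:=\operatorname{sm}\big(5(Y_w-\mathbf e_k)\big)+\big(\Lambda\,16^{j}\,\ell_{wk}\big)^2,\qquad R_{wk}:=2R_w+Q_{wk}.$$
These functions are smooth and non-negative. Fix a smooth $h:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2/3]$ and $0$ on $[1,\infty)$. For $w\ne\varnothing$, put
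$$B_w:=h(R_w)\,\ell_w,\qquad Z_w:=\{\sigma\in\widehat\Sigma:R_w(\sigma)\le1\}.$$
The set $Z_w$ is closed, and $B_w$ vanishes outside it. We record three facts.

(a) If $u$ is a non-empty proper prefix of $w$, then $R_u\le1/2$ on $Z_w$. Hence $Z_w\subseteq Z_u$, and $B_u=\ell_u$ near every point of $Z_w$.

(b) On $Z_{wk}$, Lemma A.3 gives $|Y_w-\mathbf e_k|_\infty\le2/5$. Hence $Z_{w1},\dots,Z_{wK}$ are pairwise disjoint. None of them contains $\sigma_w$, because $Y_w(\sigma_w)=0$.

(c) By (8), $R_u(\sigma_w)=0$ whenever $u\preceq w$.

By (a) and (b), the words $w$ for which $Z_w$ contains a given state form a chain under $\preceq$.

*Step 3: the Lipschitz constant.* Let $|w|=j$, and let $u\preceq w$ have length $i\ge1$. On $Z_w$ we have $Q_u\le1$, so $|\ell_u|\le16^{-i}/\Lambda$. Lemma A.3 and the bounds of Step 1 then give, on $Z_w$,
$$\|DQ_u\|\le C\Lambda4^i,\qquad\|D^2Q_u\|\le C\Lambda^216^i.$$
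Since $R_w=\sum_{\varnothing\ne u\preceq w}2^{j-|u|}Q_u$, summing geometric series gives, again on $Z_w$,
$$\|DR_w\|\le C\Lambda4^j,\qquad\|D^2R_w\|\le C\Lambda^216^j.$$
By the product rule,
$$\|DB_w\|\le C|\ell_w|\,\|DR_w\|+\|D\ell_w\|,$$
$$\|D^2B_w\|\le C|\ell_w|\big(\|DR_w\|^2+\|D^2R_w\|\big)+C\|D\ell_w\|\,\|DR_w\|.$$
As $B_w$ vanishes outside $Z_w$, we obtain on all of $\widehat\Sigma$
$$|B_w|\le16^{-j},\qquad\|DB_w\|\le C4^{-j},\qquad\|D^2B_w\|\le C_0\Lambda, \tag{9}$$
where the constants do not depend on $\Lambda$ or $w$.

Put $F_J:=\sum_{1\le|w|\le J}B_w$, and fix $\sigma\in\widehat\Sigma$. The summands with $\sigma\notin Z_w$ vanish near $\sigma$. The others are indexed by a chain, and by (a) all of them except the last are affine near $\sigma$. Thus at most one summand has a non-zero second derivative at $\sigma$. It follows that $\|D^2F_J\|\le C_0\Lambda$ everywhere, for every $J$.

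At any state, at most one word of each length contributes. By (9), $F_J$ and $DF_J$ therefore converge uniformly. The limit $F$ is Fréchet differentiable, with a $C_0\Lambda$-Lipschitz gradient and $\|DF\|\le C$. Define
$$\varphi(\sigma):=\epsilon\big(\langle g_\varnothing,\sigma\rangle+F(\sigma)\big),\qquad\mathcal G:=\nabla\varphi.$$
Choose $\Lambda:=\lfloor\kappa/(C_0\epsilon)\rfloor$, which is at least $2$ when $\kappa\ge2C_0\epsilon$. Then $\mathcal G$ is $\kappa$-Lipschitz and bounded by $C\epsilon$ on $\widehat\Sigma$.

The contribution to $\nabla F(\sigma)$ of the words of length $j$ depends only on signs of words of length at most $j$, and it is bounded by $C4^{-j}$. For two types at distance $4^{-i}$, the contributions with $j<i$ agree. Their payoffs thus differ by at most $C\epsilon4^{-i}$. This proves (i).

*Step 4: stability.* Fix $w$. Every word that is not a prefix of $w$ has a prefix $uk$ with $u\preceq w$ and $uk\not\preceq w$. There are finitely many such words $uk$. By (b) and (c), none of the closed sets $Z_{uk}$ contains $\sigma_w$.

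By (a) and (c), there is consequently a ball around $\sigma_w$ on which $F=\sum_{\varnothing\ne u\preceq w}\ell_u$. The gradients telescope, so on this ball $\mathcal G\equiv\epsilon g_w$ and $\beta_\epsilon\equiv\sigma_w$. The solution from any $\sigma_0\in\Sigma$ in the ball is $\sigma_w+e^{-t}(\sigma_0-\sigma_w)$. Hence $\sigma_w\in E$.

*Step 5: counting.* Let $\eta\le(8n)^{-2}$ and $j:=\lfloor\log_4(1/(2n\eta))\rfloor$. Then
$$\eta\le\frac{4^{-j}}{2n},\qquad j\ge\tfrac14\log_2(1/\eta)\ge1.$$
For distinct words $w,w'$ of length $j$, (8) gives $y_w(\sigma_w)-y_w(\sigma_{w'})=1$. Hence $\|\sigma_w-\sigma_{w'}\|_1\ge2\cdot4^{-j}/n\ge4\eta$, and
$$\mathsf N(E,\eta)\ge K^j\ge\eta^{-p/4}.$$

Now let $\mathcal P$ be a partition as in the definition of $\mathsf T(E,\eta)$. For $|w|=j$,
$$r_w=4^j\,\frac n2\big((\sigma_w^1-\sigma_w^2)-(\sigma_{w^-}^1-\sigma_{w^-}^2)\big).$$
Both $\sigma_w$ and $\sigma_{w^-}$ belong to $E$. So $r_w$ is within $4^jn\eta\le1/2$, in $L^1$, of a function $\psi$ that is constant on cells. Truncating $\psi$, we may assume $|\psi|\le1$. Then
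$$\|Pr_w\|_{L^2}\ge\int r_w\psi\,d\xi\ge1-\|r_w-\psi\|_{L^1}\ge\frac12.$$
Apply Lemma A.2 to the $K^j$ signs of words of length $j$. Since $pj\ge4$,
$$\log|\mathcal P|\ge\frac{K^j}8=2^{pj-3}\ge2^{pj/4}\ge\eta^{-p/16}.$$
Finally, $p=\Lambda^2\ge\kappa^2/(2C_0\epsilon)^2$. This proves (ii). $\square$
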